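# The price of greed in generalized binary search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how close greedy active learning comes to one bit of information per label, on the hypothesis classes where binary search is possible at all. We prove that on every such class its expected number of labels is at most $1.052$ times the entropy of the prior, plus a constant that depends only on the class. Apart from a bounded expected number of queries, its splits are essentially no worse than $1/3 : 2/3$, and this is sharp. We also show that some loss is unavoidable: greedy search can need $1.042$ times as many labels as the best strategy, on arbitrarily large instances with a uniform prior.

## 1 Introduction

A label carries at most one bit. An active learner whose target is drawn from a prior $\pi$ therefore needs at least $\mathbf H(\pi)$ labels on average, where $\mathbf H$ denotes entropy. The usual way of pursuing this limit is greedy: query the point whose label is closest to a fair coin flip. Dasgupta [2] proved that this rule is within a logarithmic factor of optimal, and that it can lose almost that much. For thresholds on a line, by contrast, it uses only $\mathbf H(\pi)+O(1)$ labels [6].

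A small change to the threshold problem already causes trouble. Let each point have two features $(u,v)\in[0,1]^2$, and let the target apply a uniformly random threshold to a randomly chosen feature. Then $(u,v)$ is positive with probability $(u+v)/2$. Spread the pool evenly along the two segments $u+v=1/2$ and $u+v=3/2$. A learner who knew the relevant feature could bisect perfectly. The greedy learner does not know it, and finds that every query splits $1/4:3/4$.

### Can this go on forever?

A planner would spend a few labels on finding the feature, and then bisect. The greedy learner makes no such investment. Can a pool keep it ignorant of the feature indefinitely, while offering only poor splits? With many features, can those splits be made arbitrarily poor?

The natural setting for these questions is a class of finite *star number* [4], defined in Section 2. Examples include thresholds on any one of finitely many features, and homogeneous linear separators in the plane. If the star number is infinite, no strategy has cost bounded in terms of entropy. If it is finite, a recent theorem of Zhou, Rong and Lin [11] gives a strategy of cost $\mathbf H(\pi)+O(1)$ on every pool. So these are exactly the classes that always admit binary search.

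### A universal constant

We find that the greedy learner can be misled forever, but only mildly.

> On every class of finite star number, greedy search uses at most $1.052\,\mathbf H(\pi)+O(1)$ labels in expectation, for all pools and all priors. The statement becomes false if $1.052$ is replaced by $1.042$.

The class affects only the additive term. The upper constant comes from $5/(3\log_2 3)$, the cost per bit of choosing among three equally likely alternatives. The lower one comes from the cost per bit of splitting in the golden ratio.

Both arise from a local property of greedy trees. In a Huffman tree no node outweighs its parent's sibling, since exchanging the two would improve the tree. A query tree permits no such exchanges. We show that greedy query trees nevertheless satisfy this inequality, up to a small error, at all but a bounded expected number of steps.

### Relation to earlier bounds

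For a uniform prior on $n$ hypotheses, the best general approximation guarantee for greedy search [8] gives a factor of $O(\log n/\log\log n)$ in our setting. Arguments based on teaching sets [4, 5] give a coefficient of $\log n$ that grows almost linearly with the star number. We know of no earlier bound for greedy search with an absolute coefficient on all these classes, and no earlier example showing that the coefficient can exceed one.

## 2 Preliminaries

Let $H$ be a class of $\{0,1\}$-valued hypotheses, $X$ a finite pool, and $\widehat H$ the set of labelings of $X$ realized by $H$. The target is drawn from a distribution $\pi$ on $\widehat H$. Hypotheses of mass zero are discarded. Logarithms are base two, and $\mathbf H(p)$ is the entropy of a coin with bias $p$.

We identify each node of a query tree $T$ with its version space $S\subseteq\widehat H$, and write $\pi_S$ for $\pi$ conditioned on $S$. Leaves are single hypotheses. An internal node $S$ has a *heavy child* $S'$ of relative mass $1-\delta(S)\ge 1/2$. We call $\delta(S)$ the *balance* of its query, and set $\delta(S)=0$ at leaves. The expected number of labels and the entropy are

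$$Q(T,\pi)=\sum_S\pi(S),\qquad \mathbf H(\pi)=\sum_S\pi(S)\,\mathbf H(\delta(S)),\tag{1}$$

where the sums run over internal nodes. Likewise, summing $\pi(S)$ over any set of nodes gives the expected number of them that are visited.

The *star number* of $H$ is the largest $s$ for which there are points $x_1,\dots,x_s$ and hypotheses $h_0,\dots,h_s$ such that $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$.

Say that hypotheses $g,h$ are *crossed* on points $x,y$ if $g(x)=h(y)\ne g(y)=h(x)$. We need the following consequence of a theorem of Atminas.

**Lemma 1** *For each $s$ there is a $k=k(s)$ with the following property. If $\widehat H$ has star number at most $s$, there are partitions $\widehat H=H_1\cup\dots\cup H_k$ and $X=X_1\cup\dots\cup X_k$, possibly with empty parts, such that no two hypotheses of one part $H_i$ are crossed on two points of one part $X_j$.*

*Proof.* Theorem 2.1 of [1] says the following. If a bipartite graph contains neither an induced matching with $r$ edges nor its bipartite complement, then each side can be divided into a number of parts depending only on $r$, with no induced two-edge matching between any two parts. Join each hypothesis to the points it labels positive. Either forbidden subgraph would give a star of size $r-1$, so we can take $r=s+2$. ∎

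Equivalently, for each $i$ and $j$, the sets $\{h\in H_i:h(x)=1\}$ with $x\in X_j$ are nested. We write $Z(h)=i$ when $h\in H_i$. This index plays the role of the unknown feature.

## 3 Two obstacles

Finiteness of the star number is necessary for any bound in terms of entropy. This is known [11].

**Claim 2** *If $H$ has infinite star number, there are pools and priors of bounded entropy on which every strategy has arbitrarily large expected cost.*

*Proof.* Take a star of size $s$ as the pool. Give $h_0$ mass $1-1/s$ and each other $h_i$ mass $1/s^2$. Identifying $h_0$ takes all $s$ labels. ∎

Even when the star number is finite, a bound for greedy search needs a large additive term. The next example adapts Claim 5 of [2].

**Claim 3** *There are classes on $m$ points with star number $O(\log m)$, and priors of entropy $O(1)$, on which greedy search uses $\Omega(m)$ labels in expectation.*

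*Proof.* Give the all-zero hypothesis weight $1$. For each $t<m$, add two hypotheses of weight $4^{-t}$ that are zero before $x_t$ and one at $x_t$. On later points, let the first take independent random values and the second take the opposite values. The normalized weights have bounded entropy.

After zeros at $x_1,\dots,x_{t-1}$, the point $x_t$ is positive on weight $2\cdot4^{-t}$. Any later point is positive on weight at most $(5/3)4^{-t}$. Thus the all-zero target, which has probability above $1/2$, costs $m-1$ labels.

A star of size $4r+1$ yields an $r\times r$ identity matrix, or its complement, whose rows come from different pairs. For $r\ge3$, either pattern prescribes at least $\binom r2$ independent random entries. The probability that one occurs is at most $2(2m^2)^r2^{-\binom r2}$, which is below one for some $r=O(\log m)$. ∎

## 4 Main result

We study the rule of [2] without modification.

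> **Greedy strategy.** While the version space contains more than one hypothesis, query a point of largest balance. Ties may be broken in any way.

Thus, at every node $S$ of a greedy tree,

$$\pi_S\{h:h(y)=1\}\ \notin\ \bigl(\delta(S),\,1-\delta(S)\bigr)\qquad\text{for all }y\in X.\tag{2}$$

**Theorem 4** *For every $s$ and $\epsilon>0$ there is a constant $C(s,\epsilon)$ such that, for any class of star number at most $s$, any pool and any prior $\pi$, every greedy tree $T$ satisfies*

$$Q(T,\pi)\ \le\ \Bigl(\frac5{3\log3}+\epsilon\Bigr)\mathbf H(\pi)+C(s,\epsilon).$$

Here $5/(3\log3)=1.0515\ldots$. Since every strategy costs at least $\mathbf H(\pi)$, the same bound holds with the optimal cost in place of the entropy.

The theorem follows from a statement about individual queries. Call an internal node $S$ *$\epsilon$-lopsided* if

$$(1-\delta(S))(1-\delta(S'))\ >\ \delta(S)+\epsilon.$$

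When $S'$ is internal, the left side is the relative mass in $S$ of the heavy child of $S'$.

**Theorem 5** *Under the same assumptions, for $0<\epsilon\le1$, the expected number of $\epsilon$-lopsided nodes visited is at most $C(s)/\epsilon^4$.*

Let $\delta_*=(3-\sqrt5)/2=0.3819\ldots$, so that $(1-\delta_*)^2=\delta_*$. Any node that is not $\epsilon$-lopsided satisfies

$$\delta(S)\ge\tfrac13-\epsilon,\qquad \max\{\delta(S),\delta(S')\}\ge\delta_*-\epsilon.\tag{3}$$

In particular, the $1/4:3/4$ situation of the introduction occurs only a bounded expected number of times, however large the pool.

## 5 Analysis of greedy search

### 5.1 Lower bounds

Both thresholds in (3) are sharp, and the coefficient in Theorem 4 is within one percent of the truth.

**Claim 6** *For every $\epsilon>0$, each of the following holds for a sequence of classes $\widehat H$ of unbounded size and bounded star number, under the uniform prior.*

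*(a) The optimal cost is $\log|\widehat H|+O(1)$, but some greedy tree has cost at least $(1/\mathbf H(\delta_*)-\epsilon)\log|\widehat H|$. Here $1/\mathbf H(\delta_*)=1.0422\ldots$.*

*(b) Some greedy tree makes, in expectation, $\Omega(\log|\widehat H|)$ queries of balance below $1/3+\epsilon$.*

The construction is in the appendix. It uses the freedom to break ties only among perfectly balanced queries. Each of the uneven splits it relies on is forced.

### 5.2 Upper bound: overview

Over the whole search, the learner can acquire at most $\log k$ bits about $Z$. Most stretches of the search therefore say almost nothing about it. During such a stretch, two independent hypotheses behave as though they came from the same part $H_i$, where the queries of any one part $X_j$ are nested.

Suppose the query $x\in X_j$ at $S$ has majority answer $0$, and receives that answer. Consider the next query $y\in X_j$ that is answered $0$. We will show that, typically, $y$ has more positive mass in $S$ than $x$ does. By (2), its negative mass in $S$ is then at most $\delta(S)$.

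On the other hand, a symmetry argument shows that on average $y$ is negative on about half of $S'$ or more. By (2) at $S'$, some such $y$ must be negative on about a $1-\delta(S')$ fraction of $S'$ or more. Comparing the two estimates shows that $S$ is not lopsided.

### 5.3 Upper bound: details

Fix a greedy tree and the partitions of Lemma 1. Put $\beta=1/(4k^2)$, and call an internal node *regular* if its balance is at least $\beta$. We first dispose of the others.

**Lemma 7** *The expected number of irregular internal nodes visited is at most $k2^{k+2}$.*

*Proof.* Let $S$ be irregular, and let $c$ assign to each point its majority label under $\pi_S$. Each set $\{h\in S:h(y)\ne c(y)\}$ has $\pi_S$-mass below $\beta$, and together these sets cover $S\setminus\{c\}$.

Choose a minimal subcover, indexed by $y_1,\dots,y_r$. By minimality, for each $t$ some $h_t\in S$ differs from $c$ at $y_t$ and at none of the other chosen points. No two indices can share the part of $h_t$, the part of $y_t$ and the value $c(y_t)$, since that would give a crossing. Hence $r\le2k^2$. It follows that $c\in S$ and $\pi_S(c)>1/2$.

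Now follow the path from $S$ to the leaf $c$. Since $c$ holds most of the mass, each greedy query maximizes the mass that disagrees with $c$. Let $x_t$ be the $t$-th query on this path, and $E_t$ the nonempty set it eliminates. Record the part of $x_t$, the value $c(x_t)$, and the set of parts $H_i$ that meet $E_t$.

Suppose steps $t<u$ have the same record. Each part $H_i$ that meets $E_t$ then contains a member of $E_u$, which disagrees with $c$ at $x_u$ but not at $x_t$. By nesting, every member of $H_i$ that disagrees with $c$ at $x_t$ also does so at $x_u$. So asking $x_u$ at step $t$ would have eliminated $E_t\cup E_u$, contrary to the greedy choice.

The path therefore has at most $k2^{k+1}$ queries. Consequently each hypothesis $c$ is the majority labeling of at most $k2^{k+1}$ irregular nodes, each of mass below $2\pi(c)$. Summing over $c$ proves the lemma. ∎

Next let $S$ be regular, with query in $X_j$, and let $b$ be the answer leading to $S'$. The *episode* of $S$ is the following portion of the search, for a target $h\sim\pi_S$.

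- Ask the query at $S$, and stop if the answer is not $b$.
- Otherwise continue until another regular node with query in $X_j$ receives answer $b$, or until a leaf is reached.

Let $R(h)$ be the node reached when the episode stops. It determines all the queries and answers of the episode. We attach two numbers to $S$:

- $\lambda(S)$ is the probability that the first answer is $b$ and no later regular node with query in $X_j$ receives answer $b$.
- $\gamma(S)$ is the total variation distance between the law of $(R(h),Z(h))$ and the product of its marginals.

Neither number can be large very often.

**Lemma 8** *Summing over regular nodes,*

$$\sum_S\pi(S)\lambda(S)\le2k,\qquad\sum_S\pi(S)\gamma(S)^2\le(2k+1)\log k.$$

*Proof.* For each of the $2k$ pairs $(j,b)$, a path has at most one last regular node that queries $X_j$ and receives answer $b$. This gives the first bound.

For an internal node $V$, let $I(V)$ be the mutual information between $Z$ and the answer at $V$, under $\pi_V$. The chain rule gives $\sum_V\pi(V)I(V)=\mathbf H(Z)\le\log k$. Pinsker's inequality, followed by the chain rule within an episode, gives

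$$\pi(S)\gamma(S)^2\ \le\ \sum_{V}\pi(V)I(V),$$

where the sum is over the nodes $V$ whose queries can be asked in the episode of $S$.

A given $V$ occurs in at most $2k+1$ episodes. Indeed, either $S=V$, or for some pair $(j,b)$ the node $S$ is the last regular proper ancestor of $V$ that queries $X_j$ and is left by answer $b$. Summing over $S$ gives the second bound. ∎

At a lopsided node, one of the two numbers must be large.

**Lemma 9** *If $S$ is regular and $\epsilon$-lopsided, with $0<\epsilon\le1$, then*

$$\frac\epsilon4\ \le\ \lambda(S)+\frac{6\sqrt{\gamma(S)}}\beta.$$

*Proof.* Abbreviate $\delta=\delta(S)$, $\delta'=\delta(S')$, $\lambda=\lambda(S)$ and $\gamma=\gamma(S)$. Let $x\in X_j$ be the query at $S$. Complementing all labels if necessary, assume that $S'=\{h\in S:h(x)=0\}$.

We use two distributions on pairs $(h,g)$, both with marginals $\pi_S$. Under $\mathbf E_{\rm ind}$, the hypotheses are independent. Under $\mathbf E_{\rm same}$, we draw a part according to $\pi_S$, and then draw both hypotheses independently from $\pi_S$ conditioned on that part. This second distribution is symmetric in $h$ and $g$.

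The two laws of $(R(h),Z(g))$ are at total variation distance $\gamma$. In both cases, $g$ is then drawn from its part in the same way. So for any function $D$ of $(R(h),g)$ with values in an interval of length $w$,

$$\bigl|\mathbf E_{\rm ind}D-\mathbf E_{\rm same}D\bigr|\le w\gamma.\tag{4}$$

Call a point $y\in X_j$ *small* if $\pi_S\{h:h(y)=1\}\le\delta$, and *large* otherwise.

*Step one: small points are rarely asked.* Let $A$ be the set of targets whose episode, after its first query, asks a small point at a regular node. Let $y(h)$ be the first such point, and put $A_1=\{h\in A:h(y(h))=1\}$. Then $A_1\subseteq S'$, and regularity gives $\pi_S(A_1)\ge\beta\,\pi_S(A)$. Define

$$D(h,g)=\mathbf 1_{A_1}(h)\,\bigl(g(y(h))-g(x)\bigr).$$

Since $y(h)$ is small, $\mathbf E_{\rm ind}D\le0$. By (4), $\mathbf E_{\rm same}D\le2\gamma$.

Suppose $h$ and $g$ lie in the same part. If $h\in A_1$, then $h$ is positive at $y(h)$ and negative at $x$. Within that part, the positive set of $y(h)$ therefore contains the positive set of $x$. Thus $D(h,g)\ge0$ in all cases.

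If both hypotheses are in $A_1$, then whichever of $y(h),y(g)$ has the larger positive set in their part is positive on both. Hence

$$D(h,g)+D(g,h)\ \ge\ \mathbf 1_{A_1}(h)\mathbf 1_{A_1}(g).$$

Taking expectations and using Jensen's inequality,

$$4\gamma\ \ge\ \mathbf E\bigl[\pi_S(A_1\mid Z)^2\bigr]\ \ge\ \pi_S(A_1)^2.$$

We conclude that

$$\pi_S(A)\le2\sqrt\gamma/\beta.\tag{5}$$

*Step two: large points cannot account for the rest.* Let $y$ be large, and let $v=\pi_{S'}\{h:h(y)=0\}$. By (2) at $S$, we have $(1-\delta)v\le\delta$. Since $S$ is lopsided, this gives $v<1-\delta'-\epsilon$. Now (2) at $S'$ forces $v\le\delta'$. Averaging the last two inequalities,

$$\pi_{S'}\{h:h(y)=1\}\ \ge\ \frac{1+\epsilon}2.\tag{6}$$

Let $B\subseteq S'$ be the set of targets whose episode ends with answer $0$ to a large point, and call this point $y^*(h)$. Define

$$D^*(h,g)=\mathbf 1_{S'}(g)\Bigl(\mathbf 1_B(h)\,g(y^*(h))-\tfrac12\mathbf 1_{S'}(h)\Bigr)\ \in\ \bigl[-\tfrac12,\tfrac12\bigr].$$

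If $h,g\in B$ lie in the same part, then $g(y^*(h))$ and $h(y^*(g))$ cannot both be $1$, as this would be a crossing. So $D^*(h,g)+D^*(g,h)\le0$ for every pair in the same part, and $\mathbf E_{\rm same}D^*\le0$. By (4) and (6),

$$\pi_S(B)(1-\delta)\frac{1+\epsilon}2-\frac{(1-\delta)^2}2\ \le\ \mathbf E_{\rm ind}D^*\ \le\ \gamma.$$

Since $1-\delta\ge1/2$, it follows that

$$\pi_S(B)\le\frac{1-\delta}{1+\epsilon}+4\gamma.\tag{7}$$

Every target in $S'$ lies in $A$, lies in $B$, or is counted by $\lambda$. Combining (5) and (7),

$$\frac\epsilon4\ \le\ (1-\delta)\frac\epsilon{1+\epsilon}\ \le\ \lambda+\frac{2\sqrt\gamma}\beta+4\gamma\ \le\ \lambda+\frac{6\sqrt\gamma}\beta.\qquad∎$$

*Proof of Theorem 5.* By Lemma 9, a regular $\epsilon$-lopsided node has $\lambda(S)\ge\epsilon/8$ or $\gamma(S)^2\ge(\epsilon\beta/48)^4$. Lemmas 7 and 8 then bound the expected number of $\epsilon$-lopsided nodes by

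$$k2^{k+2}+\frac{16k}\epsilon+\Bigl(\frac{48}{\epsilon\beta}\Bigr)^4(2k+1)\log k.\qquad∎$$

*Proof of Theorem 4.* Put $\rho=\frac35\log3=0.9509\ldots$, and note that $\mathbf H(\delta_*)=0.9594\ldots>\rho$. Fix $0<\eta<1-2\delta_*$.

Group the internal nodes from the top down. If a highest ungrouped node $S$ is not $\eta$-lopsided and has $\delta(S)<\delta_*$, pair it with $S'$. The choice of $\eta$ ensures that $S'$ is internal. Otherwise put $S$ in a group by itself. We compare each group's contributions to the two sums in (1).

Lopsided singletons contribute at most $C(s)/\eta^4$ to the cost in total. Every other singleton has balance at least $\delta_*$, so its ratio of entropy to cost exceeds $\rho$. For a pair with balances $\delta,\delta'$, the ratio is

$$F(\delta,\delta')=\frac{\mathbf H(\delta)+(1-\delta)\mathbf H(\delta')}{2-\delta},$$

and $(\delta,\delta')$ lies in the compact set

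$$\Gamma_\eta=\{(\delta,\delta')\in[0,\delta_*]\times[0,\tfrac12]:(1-\delta)(1-\delta')\le\delta+\eta\}.$$

On $\Gamma_0$ we have $\delta\ge1/3$ and $\delta'\ge(1-2\delta)/(1-\delta)$. The numerator of $F$ is therefore at least the entropy of the distribution $(\delta,1-2\delta,\delta)$. This entropy is concave in $\delta$. It equals $\rho(2-\delta)$ at $\delta=1/3$, and equals $\mathbf H(\delta_*)(2-\delta)$ at $\delta=\delta_*$. Hence $F\ge\rho$ on $\Gamma_0$.

By compactness, the minimum of $F$ on $\Gamma_\eta$ is at least $\rho-o(1)$ as $\eta\to0$. A sufficiently small $\eta$, depending only on $\epsilon$, gives the theorem. ∎

## 6 Related work

### Greedy search on arbitrary classes

Logarithmic approximation guarantees go back to Kosaraju, Przytycka and Borgstrom [7] and Dasgupta [2]. Li, Liang and Mussmann [8] showed that for a uniform prior on $n$ hypotheses the ratio is $O(\log n/\log Q^*)$, where $Q^*$ is the optimal cost, and that this is tight. Theorem 4 shows that every family of uniform instances with unbounded ratio must have unbounded star number.

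### Greedy search on favorable pools

Nowak [10] and Mussmann and Liang [9] prove logarithmic label bounds when the available queries are suitably connected and sufficiently diverse. Their conditions concern the particular pool, and guarantee a reasonable split at every step. Our assumption concerns only the class. Individual splits can then be poor, so we bound how often they occur.

### Stars and chains

Hanneke and Yang [4] introduced the star number and showed that its finiteness characterizes logarithmic minimax label complexity. They also related it to the extended teaching dimension of Hegedűs [5]. Zhou, Rong and Lin [11] reach the entropy up to an additive constant with a tree planned backwards. Claim 6 shows that the greedy rule cannot take the place of that planning.

The decomposition into nested families is due to Atminas [1]. Bounding the dependence on a hidden index by the chain rule and Pinsker's inequality is a standard device. Our lower bound uses two classical ideas: Condorcet's voting cycle, and Tunstall's method of parsing a source into words of nearly equal probability.

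## 7 Open directions

We have not determined the best universal coefficient, only that it lies between $1.0422$ and $1.0516$. We suspect that the golden-ratio value is correct. The upper bound uses a constraint on just two consecutive levels of the tree, and deeper constraints may close the gap.

The additive term is less well understood. Claim 3 shows that it is at least exponential in the star number. Our proof, with the estimate for $k(s)$ in [1], makes it triply exponential.

## 8 Appendix: proof of Claim 6

A hypothesis will consist of a long word, a hidden *voter* who determines how words are ordered, and a copy number used to make the prior uniform. The greedy learner will read the word bit by bit and learn nothing about the voter. Each letter has $L$ biased bits followed by $\ell$ fair bits.

### 8.1 The construction

For part (a), choose $\delta_*<q<p<\delta<1/2$ with $q$ rational, and let $L$ be arbitrary. For part (b), choose $1/3<p<\delta<1/2$, and let $q=1/2$ and $L=1$. In both cases $(1-p)(1-q)<p$. Fix $\eta>0$ so small that

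$$(1-p+\eta)(1-q+2\eta)\le p,\tag{8}$$

and, in part (a), $q+2\eta\le p$.

**Keys and voters.** A voter is a linear order on a finite set $\mathcal K$ of keys. Pick $r$ with $3^{-r}\le\eta$.

In part (b), let $\mathcal K=\{0,1,2\}^r$, with three voters. Voter $t$ adds $t$ modulo $3$ to every digit and then compares lexicographically.

In part (a), put one extra bit at the front of each key. A fraction $2q-1/2$ of the voters order this bit with $1$ first, and the rest with $0$ first. Within each of these two groups the three rotations occur equally often. Since $q$ is rational, finitely many voters suffice, with repetitions allowed.

Let $\mathcal Z$ be the list of voters, and let $z$ be uniform on it. We use two properties.

* **(K1)** For any two distinct keys, the less likely of their two orders has probability below $p$. Indeed, this probability is $1/3$ or, in part (a), possibly $2q-1/2<q$.
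* **(K2)** For a fixed key $\kappa$ and an independent uniform key $\kappa'$, the probabilities of $\kappa'\prec_z\kappa$ and of $\kappa'\preceq_z\kappa$ are both within $\eta$ of $q$, or both within $\eta$ of $1-q$.

To check (K2), note that ties have probability at most $3^{-r}$, and that a comparison decided at a ternary digit goes each way with probability $1/2$. This settles part (b). In part (a), counting ties as one half, a key with leading bit $0$ is preceded with probability $\frac12(2q-\frac12)+\frac14=q$. For leading bit $1$ the probability is $1-q$.

**Letters and tests.** Choose biases $\delta>\delta_1>\dots>\delta_L=(p+\delta)/2$. A *letter* is a bit string $\sigma=(a_1,\dots,a_L,b_1,\dots,b_\ell)$. Let $\mu$ make the bits independent, with $\mu(a_i=1)=\delta_i$ and each $b_i$ fair. There are $L+2\ell$ *tests*: the bits $a_i$, and the functions

$$f_{i,c}(\sigma)=\begin{cases}b_i&\text{if }a_L=c,\\ \mathbf 1[b\in D_c]&\text{otherwise,}\end{cases}\qquad 1\le i\le\ell,\quad c\in\{0,1\}.$$

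As the density of $D_c$ goes from $0$ to $1$, the probability $\mu(f_{i,c}=1)$ goes from below $1/3$ to above $1/2$. We can therefore choose $D_0,D_1$, depending only on the first $\ell_0\ge1$ fair bits, so that this probability lies in $[p-\eta,p]$. Conditioning on any of $a_1,\dots,a_{L-1}$ leaves it unchanged.

Identify $\mathcal K$ with the integers modulo $|\mathcal K|$ in any way, and define the key of a letter by $\kappa(\sigma)=\sum_i b_i \bmod|\mathcal K|$. Take $\ell$ so large that this key is within $\eta$ of uniform in total variation, even after conditioning on any $\ell_0$ fair bits. Neither $\ell_0$ nor $\ell$ depends on $L$.

**Hypotheses.** Extend $\mu$ to words as a product measure. Let $W_n$ be the set of words $\omega$ with $\mu(\omega)\le2^{-n}$ whose proper prefixes all have probability above $2^{-n}$. Then $\mu$ is a probability distribution on $W_n$. For a large integer $K$, independent of $n$, put $N(\omega)=\lceil K2^n\mu(\omega)\rceil$. If $\mu_{\min}$ is the least probability of a letter, then $K\mu_{\min}\le N(\omega)\le K$. The class is

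$$\widehat H=\{(z,\omega,\nu):z\in\mathcal Z,\ \omega\in W_n,\ 1\le\nu\le N(\omega)\}.$$

Thus $\log|\widehat H|=n+O(1)$.

**Points.** For a test $f$, the *signature* of a word $\sigma_1\sigma_2\cdots$ is

$$\mathrm{sig}_f(\sigma_1\sigma_2\cdots)=\bigl(f(\sigma_1),\kappa(\sigma_1),f(\sigma_2),\kappa(\sigma_2),\dots\bigr).$$

The word of a hypothesis is padded with a fixed letter, so that its signature is infinite. Voter $z$ compares signatures lexicographically, placing test value $1$ before $0$ and ordering keys by $\prec_z$.

For each test $f$ and each proper prefix $w$ of a word in $W_n$, the pool contains a point $x_{f,w}$. Hypothesis $(z,\omega,\nu)$ labels it positive exactly when the first $2|w|+1$ entries of $\mathrm{sig}_f(\omega)$ precede or equal $(\mathrm{sig}_f(w),1)$ in the order of voter $z$. In particular, if $\omega$ begins with $w$, the label is the value of $f$ on the next letter, whatever the voter.

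The pool also contains $|\mathcal Z|+K$ *indicator points*, one for each value of $z$ and one for each value of $\nu$. Together, the points distinguish all the hypotheses.

### 8.2 The star number and the optimal cost

For fixed $z$ and $f$, the positive sets of the points $x_{f,w}$ are initial segments of one order, so they are nested. Consider a star with center $h_0$. Two of its points $x_{f,w}$ cannot share their test, the voter of their witnessing hypothesis, and their label under $h_0$, since the witnesses would be crossed. So the star number is at most

$$2|\mathcal Z|(L+2\ell)+|\mathcal Z|+K,$$

which does not depend on $n$.

A good strategy first asks all the indicator points. It then runs one weighted binary search for each test. Each search costs at most the conditional entropy of its outcome plus two [3], so the total is $\log|\widehat H|+O(1)$.

### 8.3 The greedy tree

We show that the greedy learner can read the bits of $\omega$ in order. Suppose it has done so up to some point, so that the version space consists of all hypotheses whose words begin with the known bits.

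If the next bit is a fair bit $b_i$, the test $f_{i,a_L}$ supplies a point that reveals it. Flipping this bit preserves $W_n$ and $N$, so the query is perfectly balanced. It is therefore a greedy choice.

Now suppose $t$ whole letters are known, together with bits $a_1,\dots,a_{i-1}$ of the next letter $\sigma$, where $i\le L$. For the moment, compute with $\omega$ distributed according to $\mu$. We claim that every point $x_{f,w}$ either reveals a bit $a_j$ with $j\ge i$, or has balance at most $p$.

*Case one: the comparison is settled within the first $2t$ entries.* This includes all points with $|w|<t$. The label depends only on $z$, and the balance is below $p$ by (K1).

*Case two: it is not settled there, and $|w|=t$.* The label is $f(\sigma)$. This is a constant, a bit $a_j$ with $j\ge i$, or a test with probability in $[p-\eta,p]$.

*Case three: it is not settled there, and $|w|>t$.* Let $(e,\kappa)$ be the next two entries of $\mathrm{sig}_f(w)$, and let $u$ be the conditional probability that $f(\sigma)=1$. Once all the biased bits are fixed, $f$ depends on at most $\ell_0$ fair bits. So conditional on $f(\sigma)=e$, the key $\kappa(\sigma)$ is within $\eta$ of uniform. By (K2), the label is then positive with probability within $2\eta$ of $q$ or of $1-q$, however later entries resolve ties.

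If $u\in\{0,1\}$, then $f$ is a biased bit that has already been read, so we are in part (a). The label is constant or has balance at most $q+2\eta\le p$.

Otherwise $p-\eta\le u<1/2$. If $e=1$, the positive mass is at most $u(1-q+2\eta)$. If $e=0$, the negative mass is at most $(1-u)(1-q+2\eta)$. Both are at most $p$ by (8). This proves the claim.

Under the uniform prior on $\widehat H$, every conditional probability above changes by a factor of at most $1+1/(K\mu_{\min})$. Choose $K$ so large that the strict inequalities $\delta>\delta_1>\dots>\delta_L>p$ survive these changes, and that $K\mu_{\min}\ge3$. The indicator points then have balance at most $1/3$. The unique best split is the one given by $a_i$, and its balance is below $\delta$.

Each letter thus costs $L$ queries of balance below $\delta$, and $\ell$ further queries. A letter has entropy at most $L\,\mathbf H(\delta)+\ell$. By the law of large numbers, a word drawn from $W_n$ according to $\mu$ has at least

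$$\frac{(1-o(1))\,n}{L\,\mathbf H(\delta)+\ell}$$

letters with probability tending to one. The same holds under the uniform prior, whose law on words is at most twice $\mu$.

Taking $L=1$ and $\delta<1/3+\epsilon$ proves (b). For (a), the greedy cost is at least

$$(1-o(1))\,\frac{L+\ell}{L\,\mathbf H(\delta)+\ell}\,\log|\widehat H|.$$

Choose $\delta$ close to $\delta_*$, then $L$ much larger than $\ell$, and finally let $n\to\infty$. ∎
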